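# SECOND-ORDER NECESSARY CONDITIONS OF OPTIMALITY WITH AN INDEX BOUND INDEPENDENT OF THE NUMBER OF CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

Abstract: The known index conditions at an abnormal minimizer bound the number of negative eigenvalues of the Hessian of the Lagrangian by the number of constraints. For twice continuously differentiable problems, with no constraint qualification, we prove a bound in which this number does not appear. Fix a finite-dimensional Euclidean subspace annihilated by the gradients of the cost and of the active constraints. For some Fritz John multiplier, the Hessian on this subspace has at most $200\,\eta\, r_s$ eigenvalues below $-s$, simultaneously for all $s\ge0$. Here $r_s$ is the rank of the Hessian at resolution $s$, and $\eta$ is an explicit measure of the number of constraints per variable. The negative part of this Hessian therefore carries at most the fraction $100\pi\eta$ of its trace norm. The order in $\eta$ is optimal. If only $s=0$ is required, 200 can be replaced by 2, and by nothing smaller.

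Keywords: Mathematical Programming, Second-order Necessary Optimality Conditions, Abnormal Points, Morse Index

## 1. INTRODUCTION

This article concerns the problem

$$(\mathcal P)\qquad f(x)\to\min,\qquad F_1(x)=0,\qquad F_2(x)\le0,$$

where $X$ is a linear space, and $f:X\to R$, $F_1:X\to R^{k_1}$, $F_2:X\to R^{k_2}$ are smooth in the sense of Section 2.

Let $x_0$ be a local minimizer with $k$ active constraints. If their gradients are linearly independent, the Hessian of the Lagrangian is nonnegative on the common kernel of these gradients. Otherwise $x_0$ is called *abnormal*, and every multiplier may give a Hessian with negative directions in that kernel.

The number of such directions can still be bounded, see (Agrachev and Sarychev, 1996; Arutyunov, 2000). Let $\Lambda_{k-1}$ be the set of multipliers whose Hessian is nonnegative on a subspace of the kernel having codimension at most $k-1$ in $X$. By (Arutyunov, Karamzin and Pereira, 2008), this set is nonempty at an abnormal minimizer. Moreover, along each critical direction, the Hessian of one of its elements is nonnegative.

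This condition can lose all content when $k$ is large. For an illustration, let $x=(u_0,\dots,u_{k+1})$ with $u_j\in R^b$, and take

$$(E1)\quad\begin{cases}\langle u_0,u_1\rangle+o(|x|^2)\to\min\\ \langle u_j,u_{j+1}\rangle+o(|x|^2)=0,\quad j=1,\dots,k,\end{cases}$$

with arbitrary $C^2$ remainders. The two opposite multipliers supported on the first constraint have index $b$. If $k>b$, both belong to $\Lambda_{k-1}$, so the condition holds automatically at the origin. Yet, as we shall see, the origin is never a local minimizer when $b\ge5$. The difficulty is that each multiplier is compared with all the constraints, including those with which it does not interact.

Our aim is an index bound free of this defect. We replace $k$ by the product of two quantities: the *density* of the constraints, which is $1/b$ in $(E1)$, and the rank of the Hessian itself. One multiplier satisfies such a bound at every spectral scale. When the density is small, its Hessian is nonnegative up to a small relative error, however many constraints there are. This gives a quantitative answer to the question, raised in (Arutyunov, Karamzin and Pereira, 2008), of when one multiplier can serve for all directions.

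Exact conditions with a single multiplier are known under strong restrictions, such as two quadratic forms (Yuan, 1990), or the Mangasarian–Fromovitz condition together with a Jacobian whose rank increases by at most one (Mascarenhas, 2019). See (Behling et al., 2018) for a review. The role of the index in the theory of quadratic mappings is studied in (Arutyunov and Karamzin, 2011; Agrachev and Lerario, 2012). The quantity that we call density is due to Barvinok and Rudelson (2022), whose solvability theorem is compared with our results in Section 4.

The proof uses two classical ideas. One is the bound on the Morse index of a minimax critical point (Lazer and Solimini, 1988). The other is to estimate a second variation through its trace, as in (Lawson and Simons, 1973). We apply them to a function of the direction, the multiplier and a family of spectral scales.

## 2. THE MAIN RESULT

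We use the finite topology on $X$. Thus we assume only that, on every finite-dimensional subspace containing $x_0$, the mappings $f,F_1,F_2$ are twice continuously differentiable near $x_0$, and $x_0$ is a local minimizer. Inactive inequalities may be discarded, so we suppose that $F_2(x_0)=0$. Put

$$\mathcal L(x,\lambda)=\lambda^0f(x)+\langle\lambda^1,F_1(x)\rangle+\langle\lambda^2,F_2(x)\rangle .$$

Let $\Lambda(x_0)$ be the set of $\lambda=(\lambda^0,\lambda^1,\lambda^2)$ satisfying

$$\frac{\partial\mathcal L}{\partial x}(x_0,\lambda)=0,\qquad\lambda^0\ge0,\qquad\lambda^2\ge0,\qquad|\lambda|=1 .$$

Fix a subspace

$$H\subseteq\ker f'(x_0)\cap\ker F_1'(x_0)\cap\ker F_2'(x_0)$$

of finite dimension $n\ge1$, and any scalar product on it. Let $A(\lambda)$ be the symmetric operator on $H$ that represents $\frac{\partial^2\mathcal L}{\partial x^2}(x_0,\lambda)$. Let $\mathcal S$ be the linear span of the operators $A(\lambda)$, $\lambda\in\Lambda(x_0)$.

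For a symmetric operator $A$ with eigenvalues $\mu_1\le\dots\le\mu_n$, we write $\operatorname{ind}A$ for the number of negative eigenvalues, and $A=A_+-A_-$ for the decomposition into positive and negative parts. The operator norm is $\|A\|$, while $\|A\|_1=\sum|\mu_i|$ and $\|A\|_2^2=\sum\mu_i^2$. The *rank at resolution* $s\ge0$ is

$$r_s(A)=\sum_{\mu_i\ne0}\frac{\mu_i^2}{\mu_i^2+s^2}.$$

It is continuous and nonincreasing in $s$, and $r_0(A)=\operatorname{rank}A$.

Let $\mathcal V$ be a linear space of symmetric operators on $H$, and let $\{B_i\}$ be a basis of $\mathcal V$ that is orthonormal for the scalar product $\operatorname{tr}(BB')$. The *density* of $\mathcal V$ is

$$\eta(\mathcal V)=\Big\|\sum_iB_i^2\Big\| .$$

It does not depend on the basis. It is at least $\dim\mathcal V/n$, with equality when $\sum B_i^2$ is a scalar operator. For every orthonormal family $\{B_i\}$ in $\mathcal V$ and every operator $T\ge0$, we have

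$$\sum_i\operatorname{tr}(TB_i^2)\le\eta(\mathcal V)\operatorname{tr}T. \tag{1}$$

**Theorem 2.1** *Let $x_0$ be a local minimizer of $(\mathcal P)$, and let $H$ be as above. Let $\mathcal V\subseteq\mathcal S$ be a subspace of codimension $d$, and let $\eta>0$ satisfy $\eta(\mathcal V)\le\eta$. Then there is $\lambda\in\Lambda(x_0)$ such that $A=A(\lambda)$ satisfies*

$$\operatorname{ind}(A+sI)\le200\max\{\eta\,r_s(A),\,d\}\qquad\text{for all }s\ge0. \tag{2}$$

The main case is $\mathcal V=\mathcal S$, $d=0$. The parameter $d$ allows a few Hessians, for instance that of the cost, to be left out of the density.

**Corollary 2.2** *Let $x_0$ and $H$ be as in Theorem 2.1. Then there is $\lambda\in\Lambda(x_0)$ such that*

$$\operatorname{tr}A(\lambda)_-\le100\pi\,\eta(\mathcal S)\,\|A(\lambda)\|_1. \tag{3}$$

At the single scale $s=0$, we obtain the best constant.

**Theorem 2.3** *Let $x_0$ and $H$ be as in Theorem 2.1. For almost every $h\in H$ there is $\lambda\in\Lambda(x_0)$ such that $\langle A(\lambda)h,h\rangle\ge0$ and*

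$$\operatorname{ind}A(\lambda)\le2\,\eta(\mathcal S)\operatorname{rank}A(\lambda). \tag{4}$$

## 3. PROOFS

### 3.1 A continuous choice of multipliers

Optimality is used only through the following lemma. Let $U$ be the closed unit ball of $H$.

**Lemma 3.1** *For every $\varepsilon>0$ there is a continuous mapping $\lambda:U\to\Lambda(x_0)$ such that $\langle A(\lambda(x))x,x\rangle\ge-\varepsilon$ for all $x\in U$.*

*Proof.* Put

$$\Phi=(f-f(x_0),F_1,F_2),\qquad D=\Phi'(x_0),\qquad K=R_+\times\{0\}\times R_+^{k_2},$$

and $e=(1,0,0)$. Choose a finite-dimensional subspace $X_1$ with $DX_1=DX$. The cone $C=DX_1+K$ is polyhedral, and $\Lambda(x_0)$ is the set of unit vectors of its dual cone $C^*$.

There is a Lipschitz mapping $(\xi,\zeta):C\to X_1\times K$ with $D\xi(y)+\zeta(y)=y$. To construct it, triangulate $C$ into simplicial cones, choose preimages of their generators, and extend linearly on each cone. Let $\pi_C$ be the metric projection onto $C$.

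For $x\in U$, $u\in X_1$ and small $t>0$, set

$$W_t(x,u)=t^{-2}\Phi(x_0+tx+t^2u)-Du+te .$$

Since $Dx=0$, we have $W_t\to\frac12\Phi''(x_0)[x,x]$ and $\partial W_t/\partial u\to0$ as $t\to0$, uniformly on bounded sets. Hence, for small $t$, the mapping

$$u\mapsto\xi\big(\pi_C(-W_t(x,u))\big)$$

is a contraction of a fixed large ball of $X_1$, uniformly in $x$. Its fixed point $u(x)$ is continuous in $x$. With $w=W_t(x,u(x))$, put

$$y(x)=w+\pi_C(-w)=t^{-2}\Phi\big(x_0+tx+t^2u(x)\big)+te+\zeta(\pi_C(-w)).$$

The properties of the projection onto a convex cone give $y(x)\in C^*$ and $\langle y(x),w\rangle=|y(x)|^2$.

If $y(x)=0$, then $x_0+tx+t^2u(x)$ is feasible and has cost at most $f(x_0)-t^3$. This is impossible for small $t$. Thus $\lambda(x)=y(x)/|y(x)|$ is continuous, belongs to $\Lambda(x_0)$, and satisfies $\langle\lambda(x),w\rangle>0$. Since $w\to\frac12\Phi''(x_0)[x,x]$ uniformly, a small $t$ gives the assertion. $\square$

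### 3.2 An auxiliary function

We prove Theorem 2.1 by contradiction. If (2) holds for all $s>0$, then it holds for $s=0$. So we assume, until the end of Section 3.4, that every $A$ in the compact set $\mathcal A=A(\Lambda(x_0))$ satisfies

$$\operatorname{ind}(A+sI)>200\max\{\eta\,r_s(A),\,d\}\quad\text{for some }s>0. \tag{5}$$

The index in (5) exceeds $100(d+1)$. This is clear if $d\ge1$. If $d=0$, then $A\in\mathcal V$, so $\|A\|^2\le\eta\|A\|_2^2$ by (1). Also $s<\|A\|$, and hence

$$r_s(A)\ge\frac{\|A\|_2^2}{2\|A\|^2}\ge\frac1{2\eta},$$

which proves the claim.

Put $\delta=70\eta$ and $n_l=100(d+1)2^l$ for $l=0,\dots,L$, where $n_L\le n<2n_L$.

Choose a $C^\infty$ function $\nu:R\to[0,1]$ such that

$$\nu=1\ \text{ on }(-\infty,-1],\qquad\nu=0\ \text{ on }[-\tfrac12,\infty),\qquad\nu''\le9 .$$

For example, mollify $\min\{1,\frac92(\min\{t+0.51,0\})^2\}$ with a kernel supported in $[-0.01,0.01]$.

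Let $\omega(t)=t^2/(1+t^2)$, so that $r_s(A)=\operatorname{tr}\omega(A/s)$ for $s>0$. A direct calculation gives

$$\omega''=2-12\omega+18\omega^2-8\omega^3\ge2-12\omega. \tag{6}$$

For $A\in\mathcal S$, $s>0$ and $x\in H$, define

$$N_s(A)=\operatorname{tr}\nu(A/s),\qquad q(A,x)=\langle Ax,x\rangle+\tfrac12|x|^4,$$

$$\sigma_l(A,s)=\frac{s^2}{32}\left(1-\frac{\delta\,r_s(A)+0.3\,n_l}{N_s(A)}\right),$$

with $\sigma_l=-\infty$ when $N_s(A)=0$. Let $\chi(t)=e^{-1/t}$ for $t>0$, and $\chi(t)=0$ for $-\infty\le t\le0$.

Write the points of the Euclidean space $P=\mathcal S\times R^{L+1}$ as $p=(A,t_0,\dots,t_L)$, and put $s_l=e^{t_l}$. The auxiliary function is

$$\Psi(p,x)=\sum_{l=0}^L\chi\big(\sigma_l(A,s_l)+q(A,x)\big).$$

It takes values in $[0,L+1]$. It is $C^\infty$ on $P\times H$, because the $l$-th term vanishes near every point at which $N_{s_l}(A)=0$.

**Lemma 3.2** *There are $c>0$ and a bounded continuous mapping $\bar p:H\to P$ such that $\Psi(\bar p(x),x)\ge c$ for all $x\in H$.*

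*Proof.* Let $A\in\mathcal A$, and take $s$ from (5). Choose $l$ with $n_l\le\operatorname{ind}(A+sI)<2n_l$, and put $s'=-\mu_{n_l}(A)$. Then $s'>s$, and

$$N_{s'}(A)\ge n_l,\qquad\delta\,r_{s'}(A)\le70\,\eta\,r_s(A)<0.7\,n_l .$$

Therefore $\sigma_l(A,s')>0$.

It follows that the function

$$A\mapsto\max\{\sigma_l(A,-\mu_{n_l}(A)):\ \mu_{n_l}(A)<0\}$$

is positive on $\mathcal A$. It is lower semicontinuous, so it is at least $2\varepsilon$ on $\mathcal A$ for some $\varepsilon\in(0,\frac12]$. Since $\sigma_l(A,s)\le s^2/32$, a maximizing $l$ has $-\mu_{n_l}(A)\ge8\sqrt\varepsilon$. Thus the continuous functions

$$t_l(A)=\ln\max\{-\mu_{n_l}(A),\,8\sqrt\varepsilon\}$$

satisfy $\max_l\sigma_l(A,e^{t_l(A)})\ge2\varepsilon$ on $\mathcal A$.

Take $\lambda(\cdot)$ from Lemma 3.1 for this $\varepsilon$. Put $a(x)=A(\lambda(x))$ on $U$, and $a(x)=a(x/|x|)$ outside $U$. Then $q(a(x),x)\ge-\varepsilon$ on $U$, while outside $U$

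$$q(a(x),x)\ge-\varepsilon|x|^2+\tfrac12|x|^4\ge0 .$$

The lemma holds with $\bar p(x)=\big(a(x),t_0(a(x)),\dots,t_L(a(x))\big)$ and $c=\chi(\varepsilon)$. $\square$

### 3.3 The Morse index of the auxiliary function

**Lemma 3.3** *Suppose that $\Psi>0$ and $\partial\Psi/\partial x=0$ at a point $(p,x)$. Then, for every $\alpha>0$, the Hessian of $\Psi-\alpha|p|^2$ at this point has more than $\dim P$ negative eigenvalues.*

*Proof.* Let $J$ be the nonempty set of those $l$ for which $\sigma_l(A,s_l)+q(A,x)>0$. The other terms of $\Psi$ have zero first and second derivatives at $(p,x)$. The gradient $\partial\Psi/\partial x$ is a positive multiple of $Ax+|x|^2x$. Hence

$$Ax=-|x|^2x,\qquad q(A,x)=-\tfrac12|x|^4 .$$

For $l\in J$ we thus have $\sigma_l(A,s_l)>\frac12|x|^4$, which implies

$$N_{s_l}(A)>\delta\,r_{s_l}(A)+0.3\,n_l,\qquad|x|^2<s_l/4 .$$

Put $s=\min_{l\in J}s_l$. Let $H_-$ be the span of the eigenvectors of $A$ with eigenvalues below $-s/2$. Let $m$ be its dimension, and $\Pi$ the orthogonal projector onto it. For every $l\in J$,

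$$0.3\,n_l<N_{s_l}(A)\le m,\qquad r_s(A)<m/\delta,\qquad|x|^2<s/4. \tag{7}$$

The last inequality and $Ax=-|x|^2x$ show that $x\perp H_-$.

*Step 1: removal of the first derivatives.* Consider the directions $(B,\tau_0,\dots,\tau_L,h)\in P\times H_-$ such that

- $B\in\mathcal V$ and $\langle Bx,x\rangle=0$;
- for each $l\in J$, we have $\tau_l=0$, and the derivatives of $N_{s_l}$ and $r_{s_l}$ at $A$ in the direction $B$ vanish.

If $j=\max J$, the number of these linear conditions is at most

$$d+1+3(j+1)\le4(d+1)2^j=\frac{n_j}{25}<\frac{2m}{15}. \tag{8}$$

Below, primes on $q$, $N$, $r$, $\sigma_l$ and $\Psi$ denote derivatives along such a direction. We have $(\sigma_l+q)'=0$ for $l\in J$. Consequently, $\Psi''$ is a combination, with positive coefficients, of the numbers $(\sigma_l+q)''$, $l\in J$.

*Step 2: the second derivatives.* Since $h\in H_-$ and $h\perp x$, (7) gives

$$
\begin{aligned}
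q''&=2\langle(A+|x|^2I)h,h\rangle+4\langle Bx,h\rangle\\
&\le-\frac s2|h|^2+4|Bx||h|\le-\frac s{18}|h|^2+\frac9s|Bx|^2.
\end{aligned}\tag{9}
$$

For a smooth function $g$, the Daleckii–Krein formula (Bhatia, 1997, Section V.3) yields

$$\frac{d^2}{dt^2}\operatorname{tr}g(A+tB)\Big|_{t=0}=\sum_{i,i'}g_{ii'}B_{ii'}^2 .$$

Here $B_{ii'}$ are the entries of $B$ in an orthonormal eigenbasis of $A$, and $g_{ii'}$ is the mean value of $g''$ between $\mu_i$ and $\mu_{i'}$.

The mean value of $\nu''$ between $\mu_i/s_l$ and $\mu_{i'}/s_l$ is at most 9. For $l\in J$, it is zero if both eigenvalues are at least $-s/2$. Therefore

$$s_l^2N_{s_l}''\le18\operatorname{tr}(\Pi B^2).$$

On the same interval, $\omega$ does not exceed $\omega(\mu_i/s)+\omega(\mu_{i'}/s)$. So (6) gives

$$s_l^2r_{s_l}''\ge2\|B\|_2^2-24\operatorname{tr}\big(\omega(A/s)B^2\big).$$

Since the first derivatives of $N_{s_l}$ and $r_{s_l}$ vanish,

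$$\sigma_l''=\frac{s_l^2}{32N_{s_l}}\left(-\delta\,r_{s_l}''+\frac{\delta\,r_{s_l}+0.3\,n_l}{N_{s_l}}\,N_{s_l}''\right),$$

and the fraction inside the parentheses lies in $(0,1)$. We combine these estimates with (9) and $N_{s_l}\le m$. For all $l\in J$, this gives

$$(\sigma_l+q)''\le-\frac s{18}|h|^2+\frac{\delta}{16N_{s_l}}\Big(\operatorname{tr}(TB^2)-\|B\|_2^2\Big), \tag{10}$$

where the operator

$$T=12\,\omega(A/s)+\frac9\delta\,\Pi+\frac{144\,m}{\delta s}\,xx^{\top}\ \ge0$$

does not depend on $l$.

*Step 3: the count.* By (7),

$$\operatorname{tr}T\le(12+9+36)\,m/\delta=57m/\delta .$$

By (1), the nonnegative quadratic form $B\mapsto\operatorname{tr}(TB^2)$ on $\mathcal V$ has trace at most $57m/70$. Thus at most $57m/70$ of its eigenvalues exceed 1. We require, in addition, that $B$ be orthogonal to the corresponding eigenvectors. Then $\operatorname{tr}(TB^2)\le\|B\|_2^2$.

For the remaining directions, (10) shows that $\Psi''\le0$, with strict inequality if $h\ne0$. Hence the Hessian of $\Psi-\alpha|p|^2$ is negative definite on the space of these directions. By (8), the dimension of this space exceeds

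$$\dim P+m-\frac{2m}{15}-\frac{57m}{70}>\dim P.\qquad\square$$

### 3.4 Proof of Theorem 2.1

We use Lemma 3.3 to push a disc below the level that Lemma 3.2 guarantees on the graph of $\bar p$. We then show that the disc must still meet this graph.

Choose $\alpha>0$ such that $\alpha\sup|\bar p|^2<c/2$, and put $G=\Psi-\alpha|p|^2$. Then

$$G(\bar p(x),x)>c/2\qquad\text{for all }x\in H. \tag{11}$$

Let $U_1\subset P$ be a closed ball centred at 0, of radius $\rho_1>\sup|\bar p|$, with $\alpha\rho_1^2>L+1$. Then $G<0$ on $\partial U_1\times H$. Let $U_2\subset H$ be a closed ball centred at 0, of radius $\rho_2$, with $\rho_2^2>\rho_1$. Put $\Omega=U_1\times U_2$.

On the compact set $\Omega_0=\Omega\cap\{G\ge c/8\}$ we have $\Psi>0$. The function $G$ therefore has two properties there:

(a) each of its critical points has Morse index greater than $\dim P$, by Lemma 3.3;

(b) $\langle\partial G/\partial x,x\rangle>0$ if $|x|=\rho_2$, because this number is a positive multiple of $\langle Ax,x\rangle+|x|^4$, and $\|A\|\le\rho_1$.

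By compactness, both properties persist on $\Omega_0$ when a small linear function is added to $G$. By Sard's theorem, we can choose this function so that the sum $\tilde G$ has only nondegenerate critical points and $|\tilde G-G|<c/8$ on $\Omega$.

Consider the flow $\varphi_t$ of the vector field

$$-\chi(\tilde G-c/4)\,\nabla\tilde G .$$

This field vanishes on $\Omega\setminus\Omega_0$, and in particular on $\partial U_1\times U_2$. By (b), it is zero or points inward on $U_1\times\partial U_2$. So $\Omega$ is invariant for $t\ge0$.

Along each trajectory in $\Omega$, the function $\tilde G$ is nonincreasing. If its limit exceeds $c/4$, the trajectory converges to one of the finitely many critical points in $\Omega_0$ with value above $c/4$. By (a), the stable manifolds of these points have dimension less than $\dim H$. Their projections to $H$ thus have measure zero. Choose $x^*\in U_2$ outside these projections.

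Every trajectory starting in $U_1\times\{x^*\}$ now enters the open set $\{\tilde G<3c/8\}$ and stays there. By compactness, there is one time $t$ by which all of them have done so. The continuous mapping

$$\gamma=(\gamma_1,\gamma_2):U_1\to P\times H,\qquad\gamma(p)=\varphi_t(p,x^*),$$

satisfies $G\circ\gamma<c/2$, and $\gamma(p)=(p,x^*)$ on $\partial U_1$.

On $\partial U_1$, the vector $\gamma_1(p)-\bar p(\gamma_2(p))$ has positive scalar product with $p$. By Brouwer's theorem, it vanishes at some $p\in U_1$. For this $p$, the point $\gamma(p)$ lies on the graph of $\bar p$. This contradicts (11), and Theorem 2.1 is proved. $\square$

### 3.5 Proof of Corollary 2.2

If $\mathcal S=\{0\}$, any multiplier will do. Otherwise, apply Theorem 2.1 with $\mathcal V=\mathcal S$ and $\eta=\eta(\mathcal S)$. Integrate (2) over $s$, using

$$\int_0^\infty\operatorname{ind}(A+sI)\,ds=\operatorname{tr}A_-,\qquad\int_0^\infty r_s(A)\,ds=\frac\pi2\|A\|_1.\qquad\square$$

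### 3.6 Proof of Theorem 2.3

We first show that, for every $h\in H$, there is $A\in\mathcal A=A(\Lambda(x_0))$ with

$$A_-h=0. \tag{12}$$

Rescale $h$ so that $|A_-h|\le1$ for all $A\in\mathcal A$. With $\lambda(\cdot)$ from Lemma 3.1, the mapping $x\mapsto A(\lambda(x))_-h$ has a fixed point $x\in U$. For $A=A(\lambda(x))$, we get

$$\langle A_-^3h,h\rangle=-\langle Ax,x\rangle\le\varepsilon .$$

Letting $\varepsilon\to0$ and using the compactness of $\mathcal A$, we obtain (12). Note that (12) implies $\langle Ah,h\rangle\ge0$.

The set $\mathcal A$ is semialgebraic. It is therefore a finite union of smooth manifolds on each of which the rank and the index are constant (Bochnak, Coste and Roy, 1998, Chapter 9). Let $Z$ be one of them, with rank $r$ and index $i$. The pairs $(A,h)\in Z\times H$ satisfying (12) form a manifold of dimension $\dim Z+n-i$. If $\dim Z<i$, its projection to $H$ has measure zero. Hence, for almost every $h$, the operator in (12) lies in a manifold with $i\le\dim Z$.

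It remains to bound $\dim Z$. Let $A\in Z$, and let $\Pi$ be the orthogonal projector onto $\operatorname{im}A$. Since the rank is constant on $Z$, every vector $B$ tangent to $Z$ at $A$ maps $\ker A$ into $\operatorname{im}A$. Thus $(I-\Pi)B(I-\Pi)=0$, and

$$\|B\|_2^2\le2\operatorname{tr}(\Pi B^2).$$

Summing over an orthonormal basis of the tangent space, which lies in $\mathcal S$, and using (1), we get $\dim Z\le2\eta(\mathcal S)\,r$. This proves (4). $\square$

## 4. DISCUSSION

The classical second-order condition asks for a multiplier with $A(\lambda)\ge0$. At an abnormal point there may be none, which leads to the question:

*How close to the classical condition can a single multiplier come?*

The number $\operatorname{tr}A_-$ is the distance, in the trace norm, from $A$ to the cone of nonnegative operators. By Corollary 2.2, the relative distance can always be made at most $100\pi\eta(\mathcal S)$.

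For instance, let $Q_1,\dots,Q_k$ be symmetric matrices with $\max_j\langle Q_jx,x\rangle\ge0$ for all $x$. The origin minimizes $\tau$ subject to $\langle Q_jx,x\rangle\le\tau$, $j=1,\dots,k$. Hence some convex combination of the $Q_j$ satisfies (3), with $\mathcal S$ their span. This is an approximate form of Yuan's lemma for any number of matrices.

The order in $\eta$ cannot be improved. Let $a\ge2$ and $b\ge a-1$. Take as variables $\tau\in R$ and matrices $Y\in R^{a\times b}$, $Z\in R^{a\times(a-1)}$, and consider

$$(E2)\quad\begin{cases}-\tau\to\min\\ YY^\top-ZZ^\top+\tau I_a=0.\end{cases}$$

Since $ZZ^\top$ is singular, every feasible point has $\tau\le0$. So the origin is a minimizer. A multiplier consists of a nonzero symmetric matrix $M$ and the number $\lambda^0=\operatorname{tr}M\ge0$.

On $H=\{\tau=0\}$, the operator $A(\lambda)$ is the direct sum of $b$ copies of $2M$ and $a-1$ copies of $-2M$. The squares of an orthonormal basis of the symmetric $a\times a$ matrices add up to $\frac{a+1}2I_a$. Therefore

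$$\eta(\mathcal S)=\frac{a+1}{2(a+b-1)},$$

and *every* multiplier satisfies

$$\min\left\{\frac{\operatorname{ind}A}{\operatorname{rank}A},\ \frac{\operatorname{tr}A_-}{\|A\|_1}\right\}\ge\frac{a-1}{a+b-1}=2\,\frac{a-1}{a+1}\,\eta(\mathcal S).$$

Both $a$ and $b/a$ may be arbitrarily large. Thus the constant 2 in (4) is best possible, even for small densities, and the linear dependence on the density in (2) and (3) is optimal.

Let us return to $(E1)$, with $H=X$. The Hessians of the $k+1$ forms are mutually orthogonal, and $\eta(\mathcal S)=1/b$. Changing the signs of the odd-numbered blocks turns $A(\lambda)$ into $-A(\lambda)$. Hence every multiplier has $\operatorname{ind}A=\frac12\operatorname{rank}A>0$. By Theorem 2.3, the origin is not a local minimizer if $b\ge5$, whatever $k$ and the remainders are.

This argument relies on an exact symmetry of the spectrum. In general, many tiny eigenvalues can inflate the rank and make (4) uninformative. Theorem 2.1 avoids this, since eigenvalues much smaller than $s$ have little weight in $r_s$.

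As an example, let $Q_0,\dots,Q_k$ be traceless symmetric matrices, and consider

$$(E3)\quad\begin{cases}\langle Q_0x,x\rangle+o(|x|^2)\to\min\\ \langle Q_jx,x\rangle+o(|x|^2)=0,\quad j=1,\dots,k,\end{cases}$$

again with $C^2$ remainders. Suppose that $\|Q_j\|_2=1$ and $\|Q_j\|^2\le1/b$. Suppose also that each variable occurs in at most $\kappa$ of the forms, and that the Gram matrix of the $Q_j$ is at least $\theta I$, with $\theta>0$. Then

$$\eta(\mathcal S)\le\theta^{-1}\Big\|\sum_jQ_j^2\Big\|\le\frac{\kappa}{\theta b}.$$

Every multiplier has $\operatorname{tr}A_-=\frac12\|A\|_1>0$. By (3), the origin is not a local minimizer if $b>200\pi\kappa/\theta$, for any $k$.

Condition (3) is also convenient to test. If $\beta=100\pi\eta(\mathcal S)<\frac12$, it is equivalent to

$$(1-2\beta)\,\|A(\lambda)\|_1\le\operatorname{tr}A(\lambda).$$

In contrast with a bound on the index, this is a convex condition on $\lambda$. It cannot hold for both $\lambda$ and $-\lambda$ unless $A(\lambda)=0$. After that case has been checked by linear programming, the normalization $\operatorname{tr}A(\lambda)=1$ turns the test into a semidefinite feasibility problem.

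There is a consequence for quadratic mappings. Let the symmetric matrices $Q_1,\dots,Q_k$ be linearly independent, let their span have density $\eta$, and suppose that $\beta=100\pi\eta<\frac12$. We claim that the system

$$\langle Q_jx,x\rangle=\operatorname{tr}(Q_j\Sigma),\qquad j=1,\dots,k,$$

is solvable for every positive definite $\Sigma$ whose condition number is less than $(1-\beta)/\beta$.

Indeed, otherwise the origin minimizes $-\tau$ subject to $\tau\operatorname{tr}(Q_j\Sigma)-\langle Q_jx,x\rangle=0$. On $H=\{\tau=0\}$, every multiplier of this problem has $A\ne0$ and $\operatorname{tr}(A\Sigma)=-2\lambda^0\le0$. But (3) gives

$$\operatorname{tr}(A\Sigma)\ge\big((1-\beta)\mu_1(\Sigma)-\beta\mu_n(\Sigma)\big)\|A\|_1>0,$$

a contradiction. For comparison, Barvinok and Rudelson (2022) treat $\Sigma=I$ and $k\ge3$ under the assumption $\eta\le10^{-6}/k$.

Finally, these results complement the theorem of (Arutyunov, Karamzin and Pereira, 2008) and do not contain it. They are informative when the density is small. The multiplier depends on $H$ and on its scalar product, and we do not assert that it lies in $\Lambda_{k-1}$. The best constant in (2), which is between 2 and 200, remains unknown.

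## 5. REFERENCES

A.A. Agrachev, A. Lerario (2012). Systems of quadratic inequalities. *Proceedings of the London Mathematical Society* **105**, 622–660.

A.A. Agrachev, A.V. Sarychev (1996). Abnormal sub-Riemannian geodesics: Morse index and rigidity. *Annales de l'Institut Henri Poincaré, Analyse Non Linéaire* **13**, 635–690.

A.V. Arutyunov (2000). *Optimality Conditions: Abnormal and Degenerate Problems.* Kluwer. Dordrecht.

A.V. Arutyunov, D.Yu. Karamzin (2011). Regular zeros of quadratic maps and their application. *Sbornik: Mathematics* **202**, 783–806.

A.V. Arutyunov, D.Yu. Karamzin, F.L. Pereira (2008). Second-order necessary conditions of optimality for abnormal solutions of nonlinear problems with equality and inequality constraints. In: *CONTROLO 2008, 8th Portuguese Conference on Automatic Control.* Vila Real.

A. Barvinok, M. Rudelson (2022). When a system of real quadratic equations has a solution. *Advances in Mathematics* **403**, 108391. arXiv:2106.08119.

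R. Behling, G. Haeser, A. Ramos, D.S. Viana (2018). On a conjecture in second-order optimality conditions. *Journal of Optimization Theory and Applications* **176**, 625–633.

R. Bhatia (1997). *Matrix Analysis.* Springer. New York.

J. Bochnak, M. Coste, M.-F. Roy (1998). *Real Algebraic Geometry.* Springer. Berlin.

H.B. Lawson, J. Simons (1973). On stable currents and their application to global problems in real and complex geometry. *Annals of Mathematics* **98**, 427–450.

A.C. Lazer, S. Solimini (1988). Nontrivial solutions of operator equations and Morse indices of critical points of min-max type. *Nonlinear Analysis* **12**, 761–775.

W.F. Mascarenhas (2019). A simple canonical form for nonlinear programming problems and its use. *Journal of Optimization Theory and Applications* **181**, 456–469.

Y. Yuan (1990). On a subproblem of trust region algorithms for constrained optimization. *Mathematical Programming* **47**, 53–63.
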